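\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathrm{E}}
\def\ii{\mathrm{i}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}
\title{Estimating the Law of the Maxima of a Dynamic Normal Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~Maxima from a normal copula can be asymptotically dependent when the correlation varies with the observation and with the sample size. Liao, Peng, Peng and Zheng (2016) estimate this dependence through a smooth function that drives the correlation. We ask how well the joint law of the maxima of $n$ observations can be estimated when the $n$ correlation matrices are arbitrary, so that none of them can be estimated. For two variables the minimax rate is $n^{-1/2}$, as for a constant correlation. For any fixed number $d\ge3$ of variables it is $n^{-a+o(1)}$, where
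$a=\frac1\pi\arcsin\frac2\pi-\frac12(1-\sqrt{1-4/\pi^2})=0.1052\ldots$
Both rates are attained by rank statistics. Neither improves if the marginals are known and all correlations lie within $1/\log n$ of one.
\end{quote}

\section{Introduction}

Let $(X_{i1},\dots,X_{id})$, $i=1,\dots,n$, be independent random vectors with common continuous marginals $F_1,\dots,F_d$. Suppose that the $i$-th vector has a normal copula with correlation matrix $R_i$. The normalized maxima have the distribution function
\begin{equation}\label{Gn}
G_n(x)=\P\Big(n\big(\max_{1\le i\le n}F_j(X_{ij})-1\big)\le x_j,\ j=1,\dots,d\Big),\qquad x\in[-n,0]^d .
\end{equation}
When $d=2$ we write $\rho_i$ for the correlation in $R_i$.

A fixed correlation below one makes the maxima asymptotically independent (Sibuya (1960)). H\"usler and Reiss (1989) obtained dependent limits by taking $1-\rho$ of order $1/\log n$. Liao, Peng, Peng and Zheng (2016) considered the dynamic model
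\begin{equation}\label{dyn}
\rho_i=1-m(i/n)/\log n .
\end{equation}
They showed that for continuous positive $m$ the limit of $G_n$ has tail coefficient $\lambda=2\int_0^1\Phi(\sqrt{m(s)})\,ds$, where $\Phi$ is the standard normal distribution function. Engelke, Kabluchko and Schlather (2015) found all bivariate limits for arbitrary $\rho_i$, and gave sufficient conditions for convergence when $d\ge3$. Second-order expansions under (\ref{dyn}) are in Wang, Liao and Peng (2017). Manner and Segers (2011) showed that a randomly varying correlation can greatly increase tail dependence at finite levels.

Inference in these models has relied on regularity of the dynamic. Liao, Peng, Peng and Zheng (2016) take $m$ to be parametric or twice differentiable, estimate it, and suggest substituting the estimate in the limit law; see also Liao and Peng (2015). For general changing tail copulas, Drees (2023) and Hu and Hou (2024) use the $k=o(n)$ largest observations and obtain the rate $k^{-1/2}$. They require smoothness in $i/n$, and they require the dependence at level $k/n$ to be close to its limit. For a normal copula, however, the dependence keeps changing between the levels $k/n$ and $1/n$.

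The function $G_n$ does not depend on the order of $R_1,\dots,R_n$. It is therefore natural to ask whether any regularity in $i$ is needed to estimate it. Without regularity there is one observation for each unknown matrix, and only a bounded expected number of observations at the level that determines $G_n$.

In this paper we show that the answer depends sharply on the dimension. For $d=2$ an arbitrary dynamic does not affect the rate: $G_n$ can be estimated from the ranks with uniform error of order $n^{-1/2}$. For every $d\ge3$ the optimal error is $n^{-a+o(1)}$, where
\begin{equation}\label{a}
a=\frac1\pi\arcsin\frac2\pi-\frac12\Big(1-\sqrt{1-\frac4{\pi^2}}\Big)=0.1052\ldots
\end{equation}
So each bivariate marginal of $G_n$ can be estimated at the parametric rate while $G_n$ cannot, although the model has only pairwise parameters. We know of no earlier minimax result for this problem.

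Some ingredients have precedents. The bivariate estimator starts from Mehler's expansion, and it is linearized in the manner of Ruymgaart, Shorack and van Zwet (1972). Its high order terms borrow the idea of the realized Laplace transform of Todorov and Tauchen (2012). For $d\ge3$ we bound a modulus of continuity, as in Donoho and Liu (1991), by analytic continuation. Arcsine exponents also occur in the extrapolation of completely monotone functions; see Brown and Grabovsky (2024). The main step in our lower bound is to show that three variables with exactly normal marginals suffice to realize the worst case of this continuation problem.

Section 2 defines the estimators and states the results. Section 3 contains the proofs.

\section{Methodology}

Throughout, $n\ge3$ and $L=\log n$. Let $\mathcal R$ be the set of all sequences $(R_1,\dots,R_n)$ of $d\times d$ correlation matrices, singular ones included. Let $\mathcal R_0$ be the subset in which all entries are at least $1-1/L$. For $d=2$ this is model (\ref{dyn}) with $0\le m\le1$.

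Put $U_{ij}=F_j(X_{ij})$ and $\hat U_{ij}=(n+1)^{-1}\sum_{l=1}^nI(X_{lj}\le X_{ij})$. Write $\phi=\Phi'$, and let $\Phi^-$ be the inverse of $\Phi$. Fix an even $C^\infty$ function $w:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$ or on the $R_i$.

\subsection{Inference for two variables}

Let $C(s,t;\rho)$ be the bivariate normal copula. Let $h_k$ be the Hermite polynomials, orthonormal with respect to $\phi$ and with positive leading coefficients. Mehler's expansion gives
\begin{equation}\label{mehler}
\bar C(s,t):=\frac1n\sum_{i=1}^nC(s,t;\rho_i)=st+\sum_{k\ge1}\mu_kc_k(s)c_k(t),
\end{equation}
where
\[
\mu_k=\frac1n\sum_{i=1}^n\rho_i^k\quad\text{and}\quad c_k(s)=\int_{\Phi^-(1-s)}^\infty h_k(x)\phi(x)\,dx .
\]
We estimate the moments $\mu_k$ from the normal scores $\hat\xi_i=\Phi^-(\hat U_{i1})$ and $\hat\eta_i=\Phi^-(\hat U_{i2})$. The obvious kernel $h_k(x)h_k(y)$ is unsuitable, since its variance grows exponentially in $k$ when $\rho$ is near one.

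For $1\le k\le\sqrt n$, let $K$ be the power of two with $K\le k<2K$. Put $\tau=\min\{K^3/n,\Phi(-2)\}$ and $\gamma_k=\int h_k^2w\phi$, and define
\[
\alpha_k(x)=h_k(x)\Big\{1-w\Big(\frac{\Phi(-|x|)}{\tau}\Big)\Big\},\qquad
\beta_k(y)=\frac{h_k(y)w(y)}{\gamma_k},\qquad
\hat\mu_k=\frac1n\sum_{i=1}^n\alpha_k(\hat\xi_i)\beta_k(\hat\eta_i).
\]
Thus one factor is trimmed at the most extreme ranks, and the other is confined to the centre of the sample.

For $\sqrt n<k\le n^{5/4}$, put $b=k^{-1/5}$ and $W_k(x,y)=(1+b^{-2})^{1/2}\exp\{-(x^2+y^2)/(4b^2)\}$, and define
\[
\hat\mu_k=\Big|\frac1n\sum_{i=1}^nW_k(\hat\xi_i,\hat\eta_i)e^{\ii\sqrt k(\hat\xi_i-\hat\eta_i)}\Big|
+(-1)^k\Big|\frac1n\sum_{i=1}^nW_k(\hat\xi_i,\hat\eta_i)e^{\ii\sqrt k(\hat\xi_i+\hat\eta_i)}\Big| .
\]
The absolute values remove a common phase error caused by the ranks. For $k>n^{5/4}$ put $\hat\mu_k=0$.

Let $\hat C(s,t)$ be the point of $[0,\min(s,t)]$ nearest to $st+\sum_{k\ge1}\hat\mu_kc_k(s)c_k(t)$, and let
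\[
\hat G_n(x,y)=\exp\{x+y+n\hat C(-x/n,-y/n)\}.
\]

\begin{theorem}\label{th1}
Let $d=2$.
\begin{itemize}
\item[i)] Uniformly in $0<p\le1/2$,
\[
\sup_{\mathcal R}\E\sup_{0\le s,t\le p}|\hat C(s,t)-\bar C(s,t)|\lesssim\frac p{\sqrt n}\Big(1+n^{-1/20}\sqrt{\log(1/p)}\Big).
\]
\item[ii)] $\sup_{\mathcal R}\E\|\hat G_n-G_n\|_\infty\lesssim n^{-1/2}$.
\item[iii)] For large $n$, every estimator $\tilde G$, even one that uses $F_1$ and $F_2$, satisfies $\sup_{\mathcal R_0}\E\|\tilde G-G_n\|_\infty\gtrsim n^{-1/2}$.
\end{itemize}
\end{theorem}

The same moments give the tail coefficient in model (\ref{dyn}). Put $\hat\mu_0=1$, $\Lambda(\vartheta)=L/(2\sin^2\vartheta)$ and
\[
\pi_k=\frac2\pi\int_0^{\pi/2}e^{-\Lambda(\vartheta)}\frac{\Lambda(\vartheta)^k}{k!}\,d\vartheta,\qquad
\hat\lambda=2-\sum_{k\ge0}\pi_k\hat\mu_k .
\]

\begin{theorem}\label{th2}
Under (\ref{dyn}), uniformly over all functions $m:[0,1]\to[0,2L]$,
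\[
\E\Big|\hat\lambda-\frac2n\sum_{i=1}^n\Phi\big(\sqrt{m(i/n)}\big)\Big|\lesssim n^{-1/2}.
\]
In particular, $\hat\lambda-\lambda=O_p(n^{-1/2})$ for every fixed nonnegative $m$ of bounded variation.
\end{theorem}

\subsection{Inference for three or more variables}

For $s\in[0,1]^d$ write $|s|=\max_js_j$, and put
\[
Q(s)=\frac1n\sum_{i=1}^n\P(U_{ij}>1-s_j\text{ for some }j),\qquad
Q_n(s)=\frac1n\sum_{i=1}^nI(\hat U_{ij}>1-s_j\text{ for some }j).
\]
The function $Q$ is determined by $(R_1,\dots,R_n)$. Define $\|f\|_*=\sup_s|f(s)|/\sqrt{|s|+1/n}$. Choose an element of $\mathcal R$ whose function $\hat Q$ minimizes $\|\hat Q-Q_n\|_*$ to within $1/n$, and let $\hat G_n^*$ be the corresponding distribution function (\ref{Gn}). This estimator depends only on the ranks.

\begin{theorem}\label{th3}
For every fixed $d$, with $a$ given by (\ref{a}),
\[
\sup_{\mathcal R}\E\|\hat G_n^*-G_n\|_\infty\lesssim(\log n)^{d+2}\,n^{-a}.
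\]
\end{theorem}

The next theorem shows that the exponent cannot be improved once $d\ge3$.

\begin{theorem}\label{th4}
Let $d\ge3$ and $\epsilon>0$. For all large $n$, every estimator $\tilde G$, even one that uses $F_1,\dots,F_d$, satisfies
\[
\sup_{\mathcal R_0}\E\|\tilde G-G_n\|_\infty\ge n^{-a-\epsilon}.
\]
\end{theorem}

\begin{remark}
The role of the third variable is as follows. The average of two normal scores can equal $r$ times a third score $x$, plus a very small noise. A fast oscillation in the distribution of $r$ then appears in the data, damped by a factor of the form $e^{-4v/x^2}$, where $v$ is proportional to the noise variance. Mixing over $v$ hides the oscillation at moderate levels and lets it emerge at the level of the maxima.
\end{remark}

\begin{remark}
The upper bounds are uniform over $\mathcal R$. Hence they also hold when the correlations are driven by an arbitrary latent process, provided the model holds conditionally on its path. The target is then the conditional law of the maxima.
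\end{remark}

\begin{remark}
Our results concern rates. We have not derived limit distributions or studied finite sample performance, and we give no efficient algorithm for $\hat G_n^*$. The factor $n^{o(1)}$ for $d\ge3$ is not determined. The proof of Theorem \ref{th4} uses matrices whose smallest eigenvalue is much smaller than $1/\log n$, so it does not apply to classes that exclude them.
\end{remark}

\section{Proofs}

Put $\psi_k=h_k\sqrt\phi$, $Ng=-g''+xg'$ and $T_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}Z)$, where $Z$ is standard normal. We use the classical identities $Nh_k=kh_k$, $h_k'=\sqrt kh_{k-1}$ and $T_\rho h_k=\rho^kh_k$, and the bound $|\psi_k|\le1$ (Indritz (1961)). The letter $K$ always denotes a power of two, and $\mathcal B_K=\{K,\dots,2K-1\}$. Implied constants do not depend on $k$, $K$ or $p$.

\begin{lemma}\label{lem1}
For $k\ge1$,
\begin{equation}\label{herm}
|\psi_k(x)|\lesssim k^{-1/4}\ \ (|x|\le\sqrt k),\qquad \gamma_k\gtrsim k^{-1/2},\qquad \sup_x\sum_{k\le2K}\psi_k(x)^2\lesssim\sqrt K .
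\end{equation}
If $0<p\le1/2$, $u=\Phi^-(1-p)$ and $\ell=1+u$, then
\begin{equation}\label{coef}
\sum_{k\in\mathcal B_K}\sup_{s\le p}c_k(s)^2\lesssim p\min\Big(\frac{\sqrt K}\ell,\frac\ell{\sqrt K}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi_k''+P\psi_k=0$ with $P(x)=k+\frac12-\frac{x^2}4$. The function $\mathcal E=\psi_k'^2+P\psi_k^2$ satisfies $|\mathcal E'|=|P'|\psi_k^2\le k^{-1/2}\mathcal E$ on $|x|\le\sqrt k$. Also $\mathcal E(0)\asymp\sqrt k$, because $h_{2j}(0)^2=\binom{2j}j4^{-j}$. So $\mathcal E\asymp\sqrt k$ on this interval, which gives the first bound. Integration by parts yields
\[
\sqrt k\asymp\int w\mathcal E=2\int wP\psi_k^2+\frac12\int w''\psi_k^2\le3k\gamma_k+O(1).
\]
Since every $\gamma_k$ is positive, the second bound follows. For the third, take $r=1-1/(4K)$ in Mehler's formula
\[
\sum_{k\ge0}r^k\psi_k(x)^2=\{2\pi(1-r^2)\}^{-1/2}\exp\Big(-\frac{(1-r)x^2}{2(1+r)}\Big).
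\]

Put $I_u=\int_u^\infty\sqrt\phi$. By Mills' ratio, $\phi(u)\asymp p\ell$ and $I_u^2\asymp p/\ell$. For $s\le p$ we have $c_k(s)^2\le I_u\int_u^\infty\psi_k^2\sqrt\phi$, and summing gives the bound $p\sqrt K/\ell$.

Next, $f(x)=\int_x^\infty h_k\phi=\phi(x)h_{k-1}(x)/\sqrt k$ solves $f''+xf'+kf=0$. Hence $kf^2+f'^2=\phi(\psi_{k-1}^2+\psi_k^2)$ is nonincreasing on $[0,\infty)$. So $c_k(s)^2\le\phi(u)\{\psi_{k-1}(u)^2+\psi_k(u)^2\}/k$ for $s\le p$, and summing gives the bound $p\ell/\sqrt K$.
\end{proof}

It follows from (\ref{herm}) that, for $j=0,1,2$,
\begin{equation}\label{local}
\sup_{|x|\le2}|h_k^{(j)}(x)|\lesssim k^{j/2-1/4},\qquad\|\beta_k^{(j)}\|_\infty\lesssim k^{j/2+1/4},\qquad\int|h_k|\phi\lesssim k^{-1/4}.
\end{equation}
For $|x|\ge2$ and $|y|\le1$, let $p_\rho(y|x)$ be the $N(\rho x,1-\rho^2)$ density at $y$, taken to be zero if $|\rho|=1$. In this region either $1-\rho^2\ge1/4$ or $|y-\rho x|\ge1/2$. Therefore, for each fixed $j\ge0$,
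\begin{equation}\label{kernel}
|\partial_y^jp_\rho(y|x)|\lesssim1\qquad(|x|\ge2,\ |y|\le1,\ |\rho|\le1).
\end{equation}

\begin{lemma}\label{lem2}
Uniformly in $\rho\in[-1,1]$,
\[
\sup_{|x|\ge2}|T_\rho\beta_k(x)|\lesssim k^{-7/4}\quad\text{and}\quad\|T_\rho\beta_k-\rho^k\beta_k\|_\infty\lesssim k^{-1/4}.
\]
\end{lemma}

\begin{proof}
The operator $N$ is symmetric in $L^2(\phi)$. So for $|x|\ge2$,
\[
T_\rho\beta_k(x)=\frac1{\gamma_kk^2}\int h_k\,N^2\Big(\frac{w\,p_\rho(\cdot|x)}\phi\Big)\phi ,
\]
and (\ref{herm}), (\ref{local}) and (\ref{kernel}) give the first claim.

Next, $(N-k)\beta_k=(h_kNw-2h_k'w')/\gamma_k=O(k^{3/4})$. Since $t\partial_tT_t=T_tN$, for $0<\rho\le1$ we have
\[
\rho^k\beta_k-T_\rho\beta_k=\rho^k\int_\rho^1t^{-k-1}T_t(N-k)\beta_k\,dt=O(k^{-1/4}).
\]
The case $\rho=0$ follows by continuity, and the case $\rho<0$ from $T_{-\rho}\beta_k=(-1)^kT_\rho\beta_k$.
\end{proof}

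\begin{lemma}\label{lem3}
We can write $\hat\mu_k-\mu_k=Z_k+e_k$, where for all real $t_k$,
\begin{equation}\label{Z}
\E\Big(\sum_{k\in\mathcal B_K}t_kZ_k\Big)^2\lesssim\frac{\sqrt K}n\sum_{k\in\mathcal B_K}t_k^2,
\end{equation}
and
\begin{equation}\label{e}
\E|e_k|\lesssim\begin{cases}n^{-1/2}+k^{5/4}/n,&k\le\sqrt n,\\ k^{2/5}n^{-1/2},&k>\sqrt n.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Write $U_i=U_{i1}$, $V_i=U_{i2}$, $\xi_i=\Phi^-(U_i)$ and $\eta_i=\Phi^-(V_i)$. Put
\begin{equation}\label{Delta}
\Delta_i=\hat U_{i1}-U_i=\frac1{n+1}\Big[\sum_{j\ne i}\{I(U_j\le U_i)-U_i\}+1-2U_i\Big],
\end{equation}
and define $\Delta_i'$ in the same way from the $V_j$. In Steps 1--3, $k\le\sqrt n$.

\emph{Step 1: known marginals.} We have $\E h_k(\xi_i)\beta_k(\eta_i)=\rho_i^k\int h_k\beta_k\phi=\rho_i^k$. The function $h_k-\alpha_k$ is supported on a subset of $\{|x|\ge2\}$ of normal probability at most $2\tau$. By Lemma \ref{lem2} and the Cauchy--Schwarz inequality,
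\[
|\E\alpha_k(\xi_i)\beta_k(\eta_i)-\rho_i^k|\lesssim k^{-7/4}\sqrt\tau\le n^{-1/2}.
\]
By (\ref{local}), the variables $\alpha_k(\xi_i)\beta_k(\eta_i)I(|\xi_i|\le2)$ are uniformly bounded. Their centred average is thus $O(n^{-1/2})$ in $L^2$.

Let $Z_k$ be the centred average of $\alpha_k(\xi_i)\beta_k(\eta_i)I(|\xi_i|>2)$, and put $Z_k=0$ for $k>\sqrt n$. The trimming factor in $\alpha_k$ is the same throughout $\mathcal B_K$. By (\ref{kernel}), the left side of (\ref{Z}) is at most a constant times
\[
\frac1n\int_{-1}^1\!\int\Big(\sum_kt_k\beta_k(y)h_k(x)\Big)^2\phi(x)\,dx\,dy=\frac1n\sum_kt_k^2\int_{-1}^1\beta_k^2 ,
\]
with sums over $k\in\mathcal B_K$, $k\le\sqrt n$. Now (\ref{local}) gives (\ref{Z}). It remains to bound the effect of the ranks.

\emph{Step 2: the Taylor remainder.} Put $A=\alpha_k\circ\Phi^-$, $B=\beta_k\circ\Phi^-$ and $\sigma(s)=\max\{\min(s,1-s),\tau\}$. We have $|h_k^{(j)}|\le k^{j/2}\phi^{-1/2}$ and $\phi(x)\asymp(1+|x|)\Phi(-|x|)$. Hence
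\[
|A^{(j)}|\lesssim k^{j/2}\sigma^{-1/2-j},\qquad|B^{(j)}|\lesssim k^{j/2+1/4},\qquad j=0,1,2 .
\]
Condition on $(U_i,V_i)$ and write $\sigma_i=\sigma(U_i)$. As $n\sigma_i\gtrsim1$, Rosenthal's inequality shows that, for each fixed $j$, the conditional $L^j$ norms of $\Delta_i$ and $\Delta_i'$ are $O(\sqrt{\sigma_i/n})$ and $O(n^{-1/2})$.

Let $M_i$ be the maximum of $1/\sigma$ between $U_i$ and $U_i+\Delta_i$. Always $M_i\lesssim n$. Moreover $M_i\le2/\sigma_i$ unless $|\Delta_i|>\sigma_i/2$, which has conditional probability $O((n\sigma_i)^{-j})$. So the conditional $L^j$ norm of $M_i$ is $O(1/\sigma_i)$.

The remainder in the first-order expansion of $A(U_i+\Delta_i)B(V_i+\Delta_i')$ is at most a constant times
\[
k^{5/4}\big(M_i^{5/2}\Delta_i^2+M_i^{3/2}|\Delta_i\Delta_i'|+M_i^{1/2}\Delta_i'^2\big).
\]
By H\"older's inequality, its expectation is at most a constant times
\begin{equation}\label{rem}
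\frac{k^{5/4}}n\int_0^1\sigma^{-3/2}\lesssim\frac{k^{5/4}}{n\sqrt\tau}\lesssim n^{-1/2}+\frac{k^{5/4}}n .
\end{equation}

\emph{Step 3: the linear terms.} Insert (\ref{Delta}) in $n^{-1}\sum_iA'(U_i)B(V_i)\Delta_i$. The term $1-2U_i$ contributes $O(k^{3/4}/(n\sqrt\tau))$ in $L^1$. The rest is $\{n(n+1)\}^{-1}\sum_{i\ne j}H_{ij}$, where
\[
H_{ij}=A'(U_i)B(V_i)\{I(U_j\le U_i)-U_i\},\qquad\E H_{ij}^2\lesssim k^{3/2}/\tau .
\]
Put $g_i(\xi_j)=\E(H_{ij}|U_j,V_j)$. The variable $H_{ij}-g_i(\xi_j)$ has conditional mean zero given either observation. So these variables are orthogonal for distinct unordered pairs, and they contribute $O(k^{3/4}/(n\sqrt\tau))$ in $L^2$. Both contributions are covered by (\ref{rem}).

The centred terms $g_i(\xi_j)$ contribute at most $n^{-1/2}\max_i\|g_i\|_{L^2(\phi)}$. With $\rho=\rho_i$ and $r=T_\rho\beta_k-\rho^k\beta_k$,
\[
-g_i'=\alpha_k'T_\rho\beta_k=\rho^k\frac{(h_k^2)'w}{2\gamma_k}+\alpha_k'r .
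\]
The first term on the right has a uniformly bounded primitive, by integration by parts and (\ref{local}). For the second, note that $|\alpha_k'|\lesssim|h_k'|+|xh_k|$, so $\int\alpha_k'^2\phi\lesssim k$. Splitting at $|x|=2$ and using Lemma \ref{lem2}, we get
\[
\int(\alpha_k'r)^2\phi\lesssim k^{1/2}k^{-1/2}+k\cdot k^{-7/2}\lesssim1 .
\]
The Gaussian Poincar\'e inequality now gives $\|g_i\|_{L^2(\phi)}\lesssim1$.

The term $n^{-1}\sum_iA(U_i)B'(V_i)\Delta_i'$ is decomposed in the same way. Its kernel has second moment $O(k^{3/2})$, and its projections $\tilde g_i$ satisfy
\[
-\tilde g_i'=\beta_k'T_\rho\alpha_k=\rho^k\{(\beta_kh_k)'-\beta_kh_k'\}-\beta_k'\tilde r,\qquad\tilde r=T_\rho(h_k-\alpha_k).
\]
The expression in braces has a bounded primitive, as above. For $|y|\le1$,
\[
\tilde r(y)=\frac1{\phi(y)}\int_{|x|\ge2}(h_k-\alpha_k)(x)\,p_\rho(y|x)\,\phi(x)\,dx .
\]
So $|\tilde r|+|\tilde r'|\lesssim k^{-1/4}$ there, by (\ref{local}) and (\ref{kernel}). After an integration by parts, $\beta_k'\tilde r$ has a bounded primitive too. This proves (\ref{e}) for $k\le\sqrt n$.

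\emph{Step 4: large $k$.} For $k>n^{5/4}$, (\ref{e}) follows from $|\mu_k|\le1$. Let $\sqrt n<k\le n^{5/4}$, and note that $k^{-3/5}\le k^{2/5}n^{-1/2}$. Put $Y_i=W_k(\xi_i,\eta_i)e^{\ii\sqrt k(\xi_i-\eta_i)}$ and $\delta=1-\rho_i$. Since $\xi_i+\eta_i$ and $\xi_i-\eta_i$ are independent,
\[
\E Y_i=\Big(\frac{1+b^2}{1+b^2-\delta/2}\Big)^{1/2}\Big(1+\frac\delta{2b^2}\Big)^{-1/2}\exp\Big(-\frac{k\delta}{1+\delta/(2b^2)}\Big).
\]
This differs from $e^{-k\delta}$ by $O(b^{-2}(\delta+k\delta^2)e^{-k\delta/2})$ if $\delta\le b^2$, and by $O(b^{-1}e^{-kb^2/2})$ otherwise. Both bounds are $O(k^{-3/5})$. As $|Y_i|\lesssim1/b$, we obtain
\begin{equation}\label{high1}
\E\Big|\frac1n\sum_iY_i-\frac1n\sum_ie^{-k(1-\rho_i)}\Big|\lesssim k^{2/5}n^{-1/2}.
\end{equation}

Let $\hat Y_i$ be $Y_i$ computed from the normal scores. Let $\Omega$ be the event that all $|\Delta_i|$ and $|\Delta_i'|$ are at most $1/20$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\P(\Omega^c)\lesssim1/n$. On $\Omega$, if $\max(|\xi_i|,|\eta_i|)>1/2$, then $\max(|\hat\xi_i|,|\hat\eta_i|)>1/4$, and so $|Y_i|+|\hat Y_i|\lesssim b^{-1}e^{-1/(64b^2)}\lesssim k^{-3/5}$.

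On the remaining part $\Omega_i$ of $\Omega$ we have $\hat\xi_i-\xi_i=\Delta_i/\phi(\xi_i)+O(\Delta_i^2)$. Put $\zeta=\sqrt{2\pi}(n+1)^{-1}\sum_j\{I(U_j\le\frac12)-\frac12\}$. A binomial variance bound gives
\[
\E\big(|\hat\xi_i-\xi_i-\zeta|\,I(\Omega_i)\,\big|\,\xi_i,\eta_i\big)\lesssim\sqrt{|\xi_i|/n}+1/n .
\]
The same holds for $\eta_i$, with $\zeta'$ defined from the $V_j$. The Lipschitz constant of $W_k$ is $O(b^{-2})$. Also $\E W_k(\xi_i,\eta_i)\lesssim1$ and $\E W_k(\xi_i,\eta_i)(|\xi_i|^{1/2}+|\eta_i|^{1/2})\lesssim\sqrt b$. Hence
\begin{equation}\label{high2}
\E\big|e^{-\ii\sqrt k(\zeta-\zeta')}\hat Y_i-Y_i\big|\lesssim\frac1{b^2\sqrt n}+\sqrt k\Big(\sqrt{\frac bn}+\frac1n\Big)+k^{-3/5}\lesssim k^{2/5}n^{-1/2}.
\end{equation}

The phase in (\ref{high2}) does not depend on $i$. By (\ref{high1}) and (\ref{high2}), $|n^{-1}\sum_i\hat Y_i|$ estimates $n^{-1}\sum_ie^{-k(1-\rho_i)}$ with mean absolute error $O(k^{2/5}n^{-1/2})$. Changing the sign of the second variable treats the other term of $\hat\mu_k$. Finally, $\rho^k=e^{-k(1-\rho)}+(-1)^ke^{-k(1+\rho)}+O(1/k)$ uniformly on $[-1,1]$. This completes the proof of (\ref{e}).
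\end{proof}

We also need an elementary approximation, valid for any $d$. We have $G_n(-ns)=\prod_i(1-q_i)$, where $|s|\le q_i\le d|s|$ and $\sum_iq_i=nQ(s)$. Replacing the factors one at a time gives
\begin{equation}\label{poisson}
0\le e^{-nQ(s)}-G_n(-ns)\le nd^2|s|^2e^{-(n-1)|s|}\lesssim1/n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
i) Projection on $[0,\min(s,t)]$ can only reduce the error, so it suffices to bound $\sum_k(Z_k+e_k)c_k(s)c_k(t)$. Let $u$, $\ell$ and $I_u$ be as in Lemma \ref{lem1} and its proof. Summing geometric series in (\ref{e}) gives
\begin{equation}\label{esum}
\sum_K\min\Big(\frac{\sqrt K}\ell,\frac\ell{\sqrt K}\Big)\max_{k\in\mathcal B_K}\E|e_k|\lesssim n^{-1/2}(1+\ell n^{-1/8}+\ell n^{-1/20}).
\end{equation}
Since $\ell\lesssim\sqrt{\log(1/p)}$, this and (\ref{coef}) handle the terms $e_k$.

Put $S_K=\sup_{s,t\le p}|\sum_{k\in\mathcal B_K}Z_kc_k(s)c_k(t)|$. By the definition of $c_k$, (\ref{Z}) and (\ref{herm}),
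\begin{align*}
\E S_K&\le\int_u^\infty\!\!\int_u^\infty\E\Big|\sum_{k\in\mathcal B_K}Z_k\psi_k(x)\psi_k(y)\Big|\sqrt{\phi(x)\phi(y)}\,dx\,dy\\
&\lesssim\sqrt{K/n}\;I_u\int_u^\infty\max_{k\in\mathcal B_K}|\psi_k|\sqrt\phi .
\end{align*}
The last integral is at most $I_u$. If $K>4\ell^2$ it is $O(K^{-1/4}I_u)$, by (\ref{herm}) and $\int_{\sqrt K}^\infty\sqrt\phi\le e^{-(K-u^2)/4}I_u$. A third bound on $\E S_K$ follows from $\E|Z_k|\lesssim K^{1/4}n^{-1/2}$ and (\ref{coef}). Together,
\[
\frac{\sqrt n}p\,\E S_K\lesssim\begin{cases}\sqrt K/\ell,&K\le4\ell^2,\\ \min(K^{1/4}/\ell,\ \ell/K^{1/4}),&K>4\ell^2.\end{cases}
\]
The sum over powers of two is bounded, which proves i).

ii) Here $Q(s,t)=s+t-\bar C(s,t)$. With $z=\max(|x|,|y|)$, both $\hat G_n(x,y)$ and $e^{-nQ(-x/n,-y/n)}$ are at most $e^{-z}$. Their difference is at most $ne^{-z}|(\hat C-\bar C)(-x/n,-y/n)|$. The range $z>n/2$ is negligible. On the range $j-1\le z\le j$, apply i) with $p=\min(j/n,1/2)$. By (\ref{poisson}),
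\[
\E\|\hat G_n-G_n\|_\infty\lesssim n^{-1}+n^{-1/2}\sum_{j\ge1}je^{-j}\lesssim n^{-1/2}.
\]

iii) Take $m\equiv1/2$ and $m\equiv(1+n^{-1/2})/2$ in (\ref{dyn}). The variances of the independent variables $\xi_i\pm\eta_i$ change by factors $1+O(n^{-1/2})$. So the Kullback--Leibler divergence between the two sample laws is bounded. With $u=\Phi^-(1-1/n)$, the identity of Plackett (1954) gives
\[
\frac{\partial}{\partial\rho}C(1/n,1/n;\rho)=\frac{e^{-u^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\asymp\frac Ln\qquad\text{when }1-\rho\asymp\frac1L .
\]
Hence the two values of $G_n(-1,-1)=\{1-2/n+C(1/n,1/n;\rho)\}^n$ differ by order $n^{-1/2}$. Le Cam's two-point bound (Tsybakov (2009), Chapter 2) gives iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For $x\ge0$ we have $1-\Phi(x)=\pi^{-1}\int_0^{\pi/2}\exp\{-x^2/(2\sin^2\vartheta)\}\,d\vartheta$ (Craig (1991)). Therefore $\sum_k\pi_k\rho^k=2-2\Phi(\sqrt{(1-\rho)L})$, and the error to be bounded is $\sum_{k\ge1}\pi_k(Z_k+e_k)$.

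The $\pi_k$ are the probabilities of a mixed Poisson variable $M$ with random mean $\Lambda\ge L/2$. So $\pi_k\lesssim k^{-1/2}$, and
\[
\P(M\ge K)\le\E\min(1,\Lambda/K)\lesssim\sqrt{L/K},\qquad\P(M<2K)\le2K\,\E\frac1{M+1}\le\frac{4K}L .
\]
Thus $\P(M\in\mathcal B_K)\lesssim\min(\sqrt{K/L},\sqrt{L/K})$, and (\ref{esum}) with $\ell=\sqrt L$ handles the terms $e_k$. By (\ref{Z}), $\E|\sum_{k\in\mathcal B_K}\pi_kZ_k|\lesssim n^{-1/2}\P(M\in\mathcal B_K)^{1/2}$, and these bounds sum to $O(n^{-1/2})$.

The map $x\mapsto\Phi(\sqrt x)$ is H\"older continuous of order $1/2$. So if $m$ has bounded variation, the Riemann sum differs from $\lambda$ by $O(n^{-1/2})$, by the Cauchy--Schwarz inequality.
\end{proof}

The next two lemmas solve the continuation problem that produces the exponent $a$.

\begin{lemma}\label{lem4}
Put $t_0=2/\pi$. Let $J$ be analytic with $|J|\le1$ on $\{\Re t>0\}$, and suppose $|J(t)|\le n^{(t-1)/2}$ for $0<t\le t_0$. Then $|J(t)|\le n^{V(t)}$ for $t>t_0$, where
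\[
V(t)=\frac12\Big(t-\sqrt{t^2-t_0^2}\Big)-\frac1\pi\arcsin\frac{t_0}t .
\]
Moreover, $V(1)=-a$ and $0\le V'\le1/2$.
\end{lemma}

\begin{proof}
The map $t=t_0/\sin\zeta$ takes the strip $0<\Re\zeta<\pi/2$ onto the half-plane with $(0,t_0]$ removed. Put $\Psi(\zeta)=\{\tan(\zeta/2)-\zeta\}/\pi$. Its real part is bounded in the strip and vanishes on $\Re\zeta=0$. At $\zeta=\pi/2+\ii y$ we have $t=t_0/\cosh y$ and $\Re\Psi=(t-1)/2$.

So $J(t_0/\sin\zeta)e^{-L\Psi(\zeta)}$ is bounded and analytic in the strip, and its modulus has upper limit at most one at every finite boundary point. By the Phragm\'en--Lindel\"of theorem its modulus is at most one throughout. For real $\zeta$ we have $\Psi(\zeta)=V(t)$. Finally, $V'(t)=\frac12-\sqrt{t^2-t_0^2}/(2t)$.
\end{proof}

\begin{lemma}\label{lem5}
Let $\nu=L/\pi$ and
\[
\mathcal K(z)=\sqrt z\int_0^\infty e^{-z(\cosh y-1)}\cos(\nu y)\,dy,\qquad\Re z>0 .
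\]
For large $n$:
\begin{itemize}
\item[i)] $|\mathcal K(z)|\lesssim1$ for $\Re z>0$;
\item[ii)] $|\mathcal K(z)|\lesssim\sqrt{L/n}\;e^z$ for real $z>0$;
\item[iii)] $\mathcal K(z)$ is positive and of order $n^{-a}$, uniformly for real $z=L/2+O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The integral is $e^zK_{\ii\nu}(z)$, where $K_{\ii\nu}$ is the Macdonald function. The estimates are of classical type, and we derive them directly.

The integral is $O((\Re z)^{-1/2})$, since $\cosh y-1\ge y^2/2$. It is also $O(|\Im z|^{-1/2})$ by van der Corput's lemma: the amplitude $e^{-\Re z(\cosh y-1)}$ is monotone, and the phases have second derivative at least $|\Im z|$ in absolute value. This gives i).

For real $z>0$ and $0\le\vartheta<\pi/2$, shifting the contour by $\ii\vartheta$ gives
\[
\mathcal K(z)=\frac{\sqrt z}2e^{z-\nu\vartheta}\int_{-\infty}^\infty\exp\{-z\cos\vartheta\cosh y+\ii(\nu y-z\sin\vartheta\sinh y)\}\,dy .
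\]
The choice $\vartheta=\pi/2-1/\nu$ gives ii). For iii), choose $\sin\vartheta=\nu/z=2/\pi+O(1/L)$ and rescale $y$ by $\sqrt z$. Dominated convergence yields
\[
\mathcal K(z)\sim\sqrt{\frac\pi{2\cos\vartheta}}\;e^{z(1-\cos\vartheta)-\nu\vartheta},
\]
and the exponent equals $-aL+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We may assume that $n$ is large. Let $Q_n^0$ be $Q_n$ with $U_{ij}$ in place of $\hat U_{ij}$. Apply Bernstein's inequality at the points of the grid $\{0,1/n,\dots,1\}^d$. Extend to all $s$ by monotonicity and the Lipschitz property of $Q$. This shows that $\|Q_n^0-Q\|_*\lesssim L/\sqrt n$ on an event of probability at least $1-1/n$. The complement contributes at most $1/n$ to the risk, so we work on this event.

For each $j$, the sets $\{i:U_{ij}>1-s_j\}$ and $\{i:\hat U_{ij}>1-s_j\}$ are nested. The size of the second is $ns_j+O(1)$. The size of the first is $nQ_n^0$ evaluated at the point whose $j$-th coordinate is $s_j$ and whose other coordinates are zero. Hence their symmetric difference has $O(L\sqrt{ns_j+1})$ elements. It follows that $\|Q_n-Q\|_*\lesssim L/\sqrt n$, and so
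\begin{equation}\label{fit}
\|\hat Q-Q\|_*\lesssim L/\sqrt n .
\end{equation}

Fix $e\in[1,\infty]^d$ with $\min_je_j=1$. For $y>0$ let $s(y)$ have coordinates $1-\Phi(\sqrt{2y}\,e_j)$. A normal vector with correlation matrix $R_i$ can be written as $A_iZ$, where $Z$ is standard normal in $\mathbb R^{2d}$ and $A_i$ has rows of length one. The variable $\|Z\|^2/2$ is independent of $Z/\|Z\|$ and has survival function $\Gamma(y)=e^{-y}\sum_{j<d}y^j/j!$. Conditioning on the direction and averaging over $i$, we get
\[
Q(s(y))=\E\,\Gamma(y\varrho),
\]
where $\varrho\in[1,\infty]$ is a random variable not depending on $y$, and $\Gamma(\infty)=0$. The same holds for $\hat Q$.

For $\Re y\ge1$ we have $|e^y\Gamma(y\varrho)|\le e^{1-\varrho}(1+|y|\varrho)^d\lesssim|y|^d$. So, for a small constant $c>0$, the function
\[
J(t)=cL^{-d}(1+t)^{-d}\,e^{y}\,(\hat Q-Q)(s(y)),\qquad y=1+Lt,
\]
extends analytically to $\Re t>0$ with $|J|\le1$. Since $|s(y)|\le e^{-y}$, (\ref{fit}) gives $|J(t)|\le n^{(t-1)/2}$ for $0<t\le t_0$, if $c$ is small enough. By Lemma \ref{lem4}, for $t_0<t\le2$,
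\begin{equation}\label{extra}
n|(\hat Q-Q)(s(1+Lt))|\lesssim L^dn^{1-t+V(t)}\le L^dn^{-a+\max(1-t,0)}.
\end{equation}

Every $s$ with $n^{-2}\le|s|\le L/n$ equals $s(1+Lt)$ for some $e$ and some $t\in[1-2L^{-1}\log L,\,2]$. For such $s$, (\ref{poisson}) and (\ref{extra}) give $|\hat G_n^*(-ns)-G_n(-ns)|\lesssim L^{d+2}n^{-a}$. If $|s|>L/n$, both distribution functions are at most $1/n$. If $|s|<n^{-2}$, both are at least $1-d/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
It suffices to treat $d=3$, since a coordinate can be repeated. We take standard normal marginals. Fix $0<\delta<\min(\epsilon/5,1/20)$ and put $\kappa=n^\delta$. Constants may depend on $\delta$, and $n$ is large.

\emph{Step 1: a signed measure on correlation matrices.} Define
\[
F(s)=(1+s)^{-2}\,\mathcal K\Big(\frac1{s+L^{-2}}\Big).
\]
By Lemma \ref{lem5} i), $F$ is analytic and $O(|1+s|^{-2})$ on $\Re s>-L^{-2}$. Laplace inversion along $\Re s=-L^{-2}/2$ gives a real function $f$ with $|f(v)|\lesssim e^{-v/(2L^2)}$ and $F(s)=\int_0^\infty e^{-sv}f(v)\,dv$. Consequently
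\begin{equation}\label{F0}
F_0(s):=\int_0^{L^4}e^{-sv}f(v)\,dv=F(s)+O(n^{-4})\qquad\text{uniformly in }s\ge0 .
\end{equation}

Let $X,Z',Z''$ be independent standard normal variables. For $r^2+\sigma_1^2+\sigma_2^2=1$ put
\begin{equation}\label{model}
S=rX+\sigma_1Z',\qquad D=\sigma_2Z'',\qquad\xi=(X,\ S+D,\ S-D).
\end{equation}
Then $\xi$ is normal with standard marginals and correlations $r$, $r$ and $1-2\sigma_2^2$. We parametrize by $(r,v)$, where $\sigma_1^2=8v/\kappa^2$.

Let $r_0=1-2L^{-3}$, and let $g$ be the probability density proportional to $w(L^3(r-r_0))$. Define
\[
\Sigma(dr,dv)=\sin\{\kappa(r-r_0)\}\,g(r)\,f(v)\,I(0<v\le L^4)\,dr\,dv .
\]
By symmetry $\Sigma$ has total mass zero, and its total variation is $\|\Sigma\|\lesssim L^2$. On its support, $L^{-3}\le\sigma_2^2\le6L^{-3}$, and all correlations exceed $1-1/L$.

Let $q(x,y,y')=\phi(x)q_x(y,y')$ be the integral of the density of $(X,S,D)$ with respect to $\Sigma$. The Fourier transform of $q_x$ factorizes:
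\begin{align}
\hat q_x(\omega,\omega')&=\int\exp\Big(\ii\omega xr-\frac{\sigma_1^2\omega^2}2-\frac{\sigma_2^2\omega'^2}2\Big)\,d\Sigma\label{ft1}\\
&=F_0\Big(\frac{4(\omega^2-\omega'^2)}{\kappa^2}\Big)\int e^{\ii\omega xr-(1-r^2)\omega'^2/2}\sin\{\kappa(r-r_0)\}\,g(r)\,dr .\label{ft2}
\end{align}

\emph{Step 2: the perturbation is small.} We claim that
\begin{equation}\label{small}
\|q_x\|_\infty\lesssim\kappa\sqrt{L/n}\;e^{x^2/4}\qquad\text{for }n^{-2}\le|x|\le2\sqrt L .
\end{equation}
For fixed $j$, the $j$-th derivative in $r$ of $g(r)e^{-\sigma_2^2\omega'^2/2}$ has $L^1$ norm $O(L^{3j}e^{-\omega'^2/(4L^3)})$. Integrating (\ref{ft1}) by parts in $r$ gives
\[
|\hat q_x(\omega,\omega')|\lesssim L^2\Big(1+\frac{\big||\omega x|-\kappa\big|}{L^3}\Big)^{-j}e^{-\omega'^2/(4L^3)} .
\]
Let $\mathcal W=\{\big||\omega x|-\kappa\big|\le\sqrt\kappa,\ |\omega'|\le\sqrt\kappa\}$. If $j$ is large enough in terms of $\delta$, the integral of $|\hat q_x|$ outside $\mathcal W$ is $O(n^{-3}/|x|)=O(1/n)$.

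On $\mathcal W$, the argument of $F_0$ in (\ref{ft2}) is $s=4x^{-2}\{1+O(\kappa^{-1/2})\}$. So $1/s\le x^2/4+1$ and $(1+s)^{-2}\lesssim|x|$. The integral in (\ref{ft2}) has modulus at most one. By Lemma \ref{lem5} ii) and (\ref{F0}),
\[
|\hat q_x|\lesssim|x|\sqrt{L/n}\;e^{x^2/4}\qquad\text{on }\mathcal W .
\]
The area of $\mathcal W$ is $8\kappa/|x|$, so Fourier inversion proves (\ref{small}).

\emph{Step 3: two indistinguishable priors.} Let $\Pi_*$ be the point mass at the matrix given by (\ref{model}) with $r=1-1/(4L)$ and $\sigma_1=\sigma_2$. Its correlations exceed $1-1/L$. Let $p_*$ be the corresponding density of $(X,S,D)$. Define the probability measures
\[
\Pi_\pm=\Big(1-\frac{\|\Sigma\|}\kappa\Big)\Pi_*+\frac{|\Sigma|\pm\Sigma}\kappa .
\]
The mixture densities $p_\pm$ of $(X,S,D)$ satisfy $p_\pm\ge p_*/2$ and $p_+-p_-=2q/\kappa$. Put
\[
\mathcal A=\{n^{-2}\le|x|\le2\sqrt L,\ |y-x|\le L^{-1/2},\ |y'|\le L^{-1/2}\}.
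\]
This set has volume $O(L^{-1/2})$, and $p_*\gtrsim L\phi(x)$ on it. So (\ref{small}) gives $q^2/p_*\lesssim\kappa^2/n$ on $\mathcal A$. For each $(r,v)$ in the support of $\Sigma$, normal tail bounds give $\P((X,S,D)\notin\mathcal A)\lesssim n^{-2}$. Hence
\begin{equation}\label{outside}
\int_{\mathcal A^c}|q|\lesssim L^2n^{-2},
\end{equation}
and
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac4{\kappa^2}\int_{\mathcal A}\frac{q^2}{p_*}+\frac2\kappa\int_{\mathcal A^c}|q|=o(1/n).
\]
Therefore the laws of $n$ independent observations from $p_+$ and from $p_-$ have total variation distance $o(1)$.

\emph{Step 4: the tails differ.} Consider the test function
\[
\chi=w\big(\sqrt L(x-\sqrt{2L})\big)\,w\Big(\frac{\sqrt L(y-x)}2\Big)\,w\Big(\frac{\sqrt L\,y'}2\Big)\sin\Big\{\kappa\Big(\frac yx-r_0\Big)\Big\}.
\]
Its second and third factors equal one on $\mathcal A$. In model (\ref{model}),
\[
\E\big[\sin\{\kappa(S/x-r_0)\}\,\big|\,X=x\big]=\sin\{\kappa(r-r_0)\}\,e^{-4v/x^2}.
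\]
Also $\int\sin^2\{\kappa(r-r_0)\}g(r)\,dr\to1/2$. Using (\ref{outside}), we get
\[
\int\chi q=\Big(\frac12+o(1)\Big)\int w\big(\sqrt L(x-\sqrt{2L})\big)F_0(4/x^2)\phi(x)\,dx+O(L^2n^{-2}).
\]
On the range of the last integral, $\phi(x)\asymp1/n$ and $(4/x^2+L^{-2})^{-1}=L/2+O(1)$. By Lemma \ref{lem5} iii) and (\ref{F0}), $\int\chi q\gtrsim L^{-1/2}n^{-1-a}$.

Let $H_\pm$ be the distribution function of $\xi$ under the mixture $\Pi_\pm$. Regard $\chi$ as a function of $z=(x,y+y',y-y')$. Its third derivatives are $O(\kappa^3)$, and its support has volume $O(1)$. Integration by parts gives
\[
\frac2\kappa\int\chi q=-\int(H_+-H_-)\,\partial_1\partial_2\partial_3\chi\,dz .
\]
So some point $z^0$ in the support of $\chi$ satisfies
\[
|H_+(z^0)-H_-(z^0)|\gtrsim\kappa^{-4}L^{-1/2}n^{-1-a}.
\]
All coordinates of $z^0$ are at least $\sqrt{2L}-5L^{-1/2}$. Hence $\P(\xi\le z^0)=1-O(1/n)$ uniformly over all correlation matrices, and
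\begin{equation}\label{gap}
|H_+(z^0)^n-H_-(z^0)^n|\gtrsim L^{-1/2}n^{-a-4\delta}.
\end{equation}

\emph{Step 5: conclusion.} Put $x_j^0=-n\{1-\Phi(z_j^0)\}$, and draw $R_1,\dots,R_n$ independently from $\Pi_\pm$. The sequence lies in $\mathcal R_0$, and the observations are then independent with distribution function $H_\pm$. The target $G_n(x^0)$ is a product of $n$ independent factors in $[1-O(1/n),1]$. Its mean is $H_\pm(z^0)^n$, and its variance is $O(1/n)$ by the Efron--Stein inequality. For any estimator, Step 3 gives
\begin{align*}
\sup_{\mathcal R_0}\E|\tilde G(x^0)-G_n(x^0)|&\ge\frac12\sum_\pm\E_\pm|\tilde G(x^0)-H_\pm(z^0)^n|-O(n^{-1/2})\\
&\ge\Big(\frac12-o(1)\Big)|H_+(z^0)^n-H_-(z^0)^n|-O(n^{-1/2}).
\end{align*}
Since $a+4\delta<1/2$ and $4\delta<\epsilon$, the theorem follows from (\ref{gap}).
\end{proof}

\end{document}
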